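\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lab}{lab}

\title{The Optimal Error Trade-off in the Gap-Majority Lemma\\ for Bounded-Round Communication}
\author{Claude}
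\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounded-round gap-majority lemma of Sawettamalya and of Wang (2026) starts from an $r$-round protocol for the gap-majority of $n$ independent copies of a balanced function $f$, with success probability $0.99$ and information cost $I$. It produces an $r$-round protocol for $f$ with success probability $0.501$ and information cost $I/n+O(1)$.

We determine the best success probability that such a lemma can guarantee for all constant $r$ as $n\to\infty$. In this regime $0.501$ can be replaced by $0.87$, but not by $0.93$. More generally, for every constant error $\eps$ and every constant factor $c\ge1$ allowed in front of $I/n$, the optimal error for $f$ equals the value of an explicit stopping problem for Brownian motion. For fixed $c$ this value is $\Theta(1/\log(1/\eps))$ as $\eps\to0$, so no constant factor yields a lemma that preserves every error rate. We also show that the underlying variance lemma must lose $\frac12\log(1/\Delta)-O(1)$ bits when its variance slack is $\Delta$.
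\end{abstract}

\section{Introduction}

A composition theorem turns a protocol for $g\circ f^n$ into a protocol for one copy of $f$. Its strength is measured by the cost, the number of rounds and the error of the new protocol. For the direct sum, all three are understood: the information cost is divided by $n$, while the rounds and the per-copy error are unchanged \cite{BBCR13,BR11}.

This note concerns gap-majority composition. Let $f:\mathcal X\times\mathcal Y\to\{\pm1\}$ be \emph{balanced} under $\mu$, meaning that $\E_\mu f=0$. Alice and Bob receive $(X,Y)\sim\mu^n$, and we write
\[
F_j:=f(X_j,Y_j),\qquad S:=\frac{F_1+\dots+F_n}{\sqrt n}.
\]
Bob's answer $A\in\{\pm1\}$ should be the sign of $S$ whenever $|S|\ge\gamma$. The \emph{$\gamma$-error} of a protocol is $\Pr[AS\le-\gamma]$, the probability that the promise holds and the answer is wrong.

Sawettamalya and Yu \cite{SY26} proved a round-preserving lemma for this problem with an additive loss of $O(\log n)$ bits. Sawettamalya \cite{Saw26a} and Wang \cite{Wan26} reduced the loss to a constant. They showed that, for $\gamma=0.01$, an $r$-round protocol $\pi$ with $\gamma$-error $0.01$ yields an $r$-round protocol $\eta$ for $f$ with error $0.499$ and $\IC(\eta)\le\IC(\pi)/n+O(1)$. Some additive loss is unavoidable \cite{SY26}, so what remains is the error. How small can the error of $\eta$ be, and how much does it help to allow a constant factor in the information cost?

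The answer is given by a problem in sequential analysis. Let $B$ be a standard Brownian motion. A \emph{sequential test} is a stopping time $\tau\in[0,1]$ for $B$, which may also use an independent random seed. The test guesses the sign of $B_1$ from $B_\tau$, and its error is $\err_\gamma(\tau):=\Pr[\sgn(B_\tau)B_1\le-\gamma]$, where $\sgn(0)=1$. For $c\ge1$ define
\begin{equation}\label{eq:def}
\delta^*(\gamma,\eps,c):=\frac12\sup\Big\{1-b-c\,\E(\tau-b)_+\ :\ b\in[0,1],\ \err_\gamma(\tau)\le\eps\Big\}.
\end{equation}
For $c=1$ the best choice is $b=0$. In that case $2\delta^*$ is the largest expected time $\E[1-\tau]$ that a test with error $\eps$ can save.

\begin{theorem}[Optimal error in the gap-majority lemma]\label{thm:main}
Fix $\gamma\ge0$, $\eps\in(0,1/2)$ and $c\ge1$, and let $\delta^*=\delta^*(\gamma,\eps,c)$.
\begin{enumerate}
\item[(a)] For every odd $r$ and every $\Delta\in(0,1)$ there is $n_0=n_0(\gamma,\eps,c,r,\Delta)$ with the following property. Let $n\ge n_0$, let $f$ be balanced under $\mu$, and let $\pi$ be an $r$-round protocol with $\gamma$-error at most $\eps$ over $\mu^n$. Then some $r$-round protocol $\eta$ computes $f$ over $\mu$ with error at most $\delta^*+\Delta$ and
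\[
\IC(\eta)\le c\cdot\frac{\IC(\pi)}n+2\log c+\log\frac1\Delta+O(1),
\]
where $O(1)$ is an absolute constant.
\item[(b)] For every $\delta\in[0,\delta^*)$ there is an odd $r$ with the following property. For every $C$ there are a product distribution $\mu$, a function $f$ balanced under $\mu$, and, for all large $n$, an $r$-round protocol $\pi$ with $\gamma$-error at most $\eps$ over $\mu^n$, such that every protocol $\eta$ for $f$ with error at most $\delta$, in any number of rounds, has
\[
\IC(\eta)>c\cdot\frac{\IC(\pi)}n+C .
\]
\end{enumerate}
\end{theorem}

The next theorem makes this trade-off concrete. Let $G$ be a standard normal variable, and define $x_c\in(0,\infty]$ by $\Pr[|G|\le x_c]=1/c$.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(i)] $0.077<\delta^*(0.01,0.01,1)<0.13$.
\item[(ii)] For fixed $\gamma\ge0$ and $c\ge1$, as $\eps\to0$,
\[
\delta^*(\gamma,\eps,c)=(1+o(1))\,\frac{\E\big[(|G|+\gamma)^2\ \big|\ |G|\le x_c\big]}{4\ln(1/\eps)} .
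\]
\item[(iii)] The conclusion of Theorem~\ref{thm:main}(b) holds with $r=1$ for $\delta=1/(4+32c^2\ln(1/\eps))$.
\end{enumerate}
\end{theorem}

Thus, for constant $r$ and large $n$, the constant $0.501$ of \cite{Saw26a,Wan26} can be raised to $0.87$, and for some $r$ it cannot be raised to $0.93$. Moreover, no constant factor $c$ gives a lemma in which the error of $\eta$ is $\eps^{\Omega(1)}$. This holds even for one-way protocols, and even for majority without a gap.

The earlier proofs rest on a statement about variances. Put $\Var_{\rm obs}(\pi):=\E\Var[\sum_jF_j\mid MRA]$ and $\Var_{\rm Bob}(\eta):=\E\Var[f\mid MRAY]$, where $M$ is the transcript and $R$ is the public randomness. Lemma~3.3 of \cite{Saw26a} achieves
\begin{equation}\label{eq:var}
\Var_{\rm Bob}(\eta)\le\frac{\Var_{\rm obs}(\pi)}n+\Delta
\end{equation}
with an additive information loss of $O(1/\Delta)$. For binary answers, Wang \cite{Wan26} achieves a loss of $O(\log(2+1/\Delta))$. We show that the latter is optimal up to a constant factor.

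\begin{theorem}\label{thm:variance}
For every $\Delta\in(0,1)$ there are a function $f$, balanced under a product distribution $\mu$, and one-round protocols $\pi$ over $\mu^n$ with $\IC(\pi)=O(\log(n/\Delta)+1)$, such that every protocol $\eta$ satisfying \eqref{eq:var} has $\IC(\eta)\ge\frac12\log(1/\Delta)-O(1)$.
\end{theorem}

\subsection{Related work and scope}

The closest earlier results are those of \cite{SY26,Saw26a,Wan26}, which use a connection between majority and variance due to Braverman, Garg and Woodruff \cite{BGW20}. Sawettamalya \cite{Saw26b} also proved a composition theorem for total symmetric functions. It assumes correctness on every input, so it does not address the question above.

Our threshold $n_0$ is independent of $f$ and $\mu$. It does depend on $r$, and we give no useful bound on it, so we do not improve the earlier lemma when $r$ grows arbitrarily with $n$. Also, $\delta^*$ is the best error that is valid for all constant $r$. For one particular $r$ the best error may be smaller, although by Theorem~\ref{thm:values}(iii) it has the same order in $\eps$.

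\section{Preliminaries}

\paragraph{Notation.} Logarithms written $\log$ are binary, $x_+=\max\{x,0\}$, and $\|V\|=(\E|V|^2)^{1/2}$. We write $\Phi$ for the standard normal distribution function and $\cN(v)$ for the centered normal law of variance $v$. In Sections~\ref{sec:overview}--\ref{sec:info} the parameters $r,\gamma,\eps,c,\Delta$ are fixed, and $o(1)$ tends to zero as $n\to\infty$, uniformly in $f$, $\mu$ and $\pi$.

\paragraph{Protocols and information cost.} We use the model of \cite{Saw26a}, without its smoothing assumption. A protocol $\pi=(X,Y,M,A,R)$ has messages $M=(M_1,\dots,M_r)$, where $r$ is odd and Alice speaks in the odd rounds. All these variables take finitely many values. Put $M_{\le t}=(R,M_1,\dots,M_t)$. The message $M_t$ is drawn from a distribution, its \emph{kernel}, determined by $M_{\le t-1}$ and the speaker's input. Bob draws $A$ using $Y$ and $M_{\le r}$. The information cost is $\IC(\pi)=I(M:X\mid YR)+I(M:Y\mid XR)$, which is at most the expected number of bits sent.

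\paragraph{Views of one coordinate.} For a protocol over $\mu^n$, define
\[
\cG_{t,j}:=\sigma(M_{\le t},X_{\le j},Y_{>j})\quad(0\le j\le n),\qquad
\cH_{t,j}:=\cG_{t,j-1}\vee\cG_{t,j}\quad(1\le j\le n).
\]
Let $J$ be uniform in $[n]$ and independent of everything else. Put $F:=F_J$ and
\[
\cA_t:=\sigma(J,M_{\le t},X_{\le J},Y_{>J}),\qquad
\cB_t:=\sigma(J,M_{\le t},X_{<J},Y_{\ge J}),\qquad
\cC_t:=\cA_t\vee\cB_t .
\]
When one input pair is embedded in coordinate $J$, these are Alice's view, Bob's view and their joint view after $t$ rounds. Given $J=j$ they reduce to $\cG_{t,j}$, $\cG_{t,j-1}$ and $\cH_{t,j}$. A variable is \emph{$t$-additive} if it equals $g_A+g_B$, where $g_A$ is $\cA_t$-measurable and $g_B$ is $\cB_t$-measurable. A $t$-additive variable is also $t'$-additive for every $t'\ge t$.

We use the rectangle property (see \cite{Yu22}) in the following form.

\begin{proposition}\label{prop:rect}
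Let $L$ be a function of $(M_{\le t},X_{<j},Y)$, and let $L'$ be a function of $(M_{\le t},X,Y_{>j})$. Then
\[
\E[LL'\mid\cH_{t,j}]=\E[L\mid\cG_{t,j-1}]\cdot\E[L'\mid\cG_{t,j}].
\]
If Alice sends $M_{t+1}$, then $L'$ may also depend on $M_{t+1}$.
\end{proposition}

\begin{proof}
The law of $(X,Y,M_{\le t})$ has the form $\mu^n(x,y)\phi(x,m)\psi(y,m)$. Given $(m,x_{\le j},y_{\ge j})$, the law of $(y_{<j},x_{>j})$ is proportional to the product of $\psi(y,m)\prod_{k<j}\mu(x_k,y_k)$ and $\phi(x,m)\prod_{k>j}\mu(x_k,y_k)$. The first factor does not involve $x_{\ge j}$, and the second does not involve $y_{\le j}$. This gives the identity. For the last sentence, first average $L'$ over Alice's kernel, which does not depend on $Y$.
\end{proof}

\begin{lemma}\label{lem:agree}
If $w$ is a function of $(X,Y,M_{\le r})$, then for every $t$ both $\E[w\mid\cA_t]$ and $\E[w\mid\cB_t]$ are within $\|w\|/\sqrt n$ of $\E[w\mid\cC_t]$ in $L^2$.
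\end{lemma}

\begin{proof}
Consider the martingale $W_j=\E[w\mid M_{\le t},X_{\le j},Y]$. By Proposition~\ref{prop:rect},
\[
\E[W_j-W_{j-1}\mid\cH_{t,j}]=\E[w\mid\cH_{t,j}]-\E[w\mid\cG_{t,j-1}].
\]
The squared norms of these variables sum to at most $\|w\|^2$. This proves the bound for $\cB_t$. The bound for $\cA_t$ follows by exchanging the players and reversing the order of the coordinates.
\end{proof}

A \emph{$c$-weight} is a random variable $w\in[0,c]$ with $\E w=1$. The following identity is standard; see \cite{RU00}.

\begin{fact}\label{fact:weight}
For a random variable $T\in[0,1]$, the maximum of $\E[wT]$ over $c$-weights $w$ equals $\min_{b\in[0,1]}\big(b+c\,\E(T-b)_+\big)$. It is attained by a function of $T$.
\end{fact}

\begin{proof}
We have $w(T-b)\le c(T-b)_+$, with equality if $w=c$ on $\{T>b\}$ and $w=0$ on $\{T<b\}$. When $b$ is a $(1-1/c)$-quantile of $T$, a suitable value on $\{T=b\}$ makes this $w$ a $c$-weight.
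\end{proof}

\section{Overview}\label{sec:overview}

The formula \eqref{eq:def} comes from a simple example. Suppose that Alice knows $f$ on a fraction $b$ of the inputs, and that $f$ costs $\ell$ bits on the others. Computing one copy with error $\delta$ then costs about $(1-b-2\delta)\ell$ bits. For the majority, the players can evaluate the free copies first and stop once the sign is clear enough. This costs about $\ell\,\E(\tau-b)_+$ bits per copy. We give the details in Section~\ref{sec:examples}.

Most of the work goes into showing that no other choice of $f$, $\mu$ and $\pi$ is worse. There are three steps.

First, we split each $F_j$ into a nearly additive part and a residual that neither player can predict. We show that the sum of the nearly additive parts, together with the sum of their squares, behaves like the pair $(B_\tau,\tau)$ for a sequential test with error $\eps$. This gives the following lemma.

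\begin{lemma}\label{lem:embed}
Let $f$ be balanced under $\mu$, and let $\pi$ be an $r$-round protocol with $\gamma$-error at most $\eps$. There are a $c$-weight $w$, which is a function of $(X,Y,M_{\le r})$, and an $r$-additive variable $g$ such that
\[
\E\big[w\cdot\min\{(F-g)^2,4\}\big]\le2\delta^*+o(1).
\]
\end{lemma}

Second, we show that the reweighted distribution can be approximately produced by a single-copy protocol with the same number of rounds. Let $N:=(J,X_{<J},Y_{>J},M_{\le r})$.

\begin{lemma}\label{lem:reweight}
Fix $\zeta\in(0,1)$. Let $\pi$ be an $r$-round protocol over $\mu^n$, and let $w\ge\zeta$ be a $c$-weight that is a function of $(X,Y,M_{\le r})$. There is an $r$-round protocol $\eta_0$ over $\mu$, whose transcript contains a value of $N$, with the following properties. The joint law of its inputs and this value is within total variation distance $\zeta+o(1)$ of the law of $(X_J,Y_J,N)$ reweighted by $w$, and for large $n$,
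\[
\IC(\eta_0)\le e^\zeta c\cdot\frac{\IC(\pi)}n+2\log c+O(1),
\]
where $O(1)$ is an absolute constant.
\end{lemma}

Third, Alice sends a short encoding of her summand of $g$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\zeta=1/\lceil7/\Delta\rceil$. Take $w$ and $g=g_A+g_B$ from Lemma~\ref{lem:embed}, and apply Lemma~\ref{lem:reweight} to $(1-\zeta)w+\zeta$. Under $\eta_0$,
\[
\E\min\{(F-g)^2,4\}\le2\delta^*+8\zeta+o(1).
\]
Alice rounds $g_A$ to the nearest multiple of $\zeta$ and appends its residue modulo $8$ to her last message. This adds at most $\log(8/\zeta)$ to the information cost. Bob adds $g_B$, reduces the sum modulo $8$ into $[-4,4)$, and clips it to $[-1,1]$. Call the result $\hat F$.

If $|F-g|\le2$, then $|g|\le3$, so the reduction recovers $g$ up to $\zeta/2$. In all cases $|F-\hat F|\le2$. Hence $(F-\hat F)^2\le\min\{(F-g)^2,4\}+3\zeta$, and Bob's expected posterior variance of $F$ is at most $2\delta^*+11\zeta+o(1)$. He outputs the more likely value of $F$. Since $\min\{p,1-p\}\le\frac12\cdot4p(1-p)$, his error is at most half of this variance.

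The protocol $\eta$ uses a public coin to run this procedure with probability $e^{-\zeta}$, and otherwise guesses at random. It has the stated information cost. Its error is at most $\delta^*+6\zeta+o(1)$, which is at most $\delta^*+\Delta$ for large $n$.
\end{proof}

We prove Lemma~\ref{lem:embed} in Section~\ref{sec:embed} and Lemma~\ref{lem:reweight} in Section~\ref{sec:info}.

\section{Decomposition of the Sum}\label{sec:embed}

We begin by constructing the residuals. Orthogonal projection onto the additive variables is not enough. We need residuals that are bounded, and whose orthogonality survives multiplication by any factor that both players approximately know. Both properties come from minimizing a truncated square loss.

\begin{claim}\label{clm:resid}
For large $n$ there are real $\cC_t$-measurable variables $\rho_t$, for $0\le t\le r$, such that the following hold with $s_t:=F-\rho_t$.
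\begin{enumerate}
\item We have $|\rho_t|\le\log n$, $\|\rho_t\|\le2$ and $\E[\rho_t\mid\cA_t]=\E[\rho_t\mid\cB_t]=0$. Also, $\rho_0$ is a function of $(X_J,Y_J)$.
\item Let $h_A$ and $h_B$ be complex variables of modulus at most $1$, measurable for $\cA_t$ and $\cB_t$ respectively. Let $g$ be a complex $t$-additive variable or one of $s_0,\dots,s_t$. Then for $h\in\{h_A,h_B\}$,
\[
|\E[h\rho_tg]|\le(1+\|g\|)\big(o(1)+O(\log n)\,\|h_A-h_B\|^{1/2}\big).
\]
\item Some $r$-additive $g$ satisfies $\E\big(\min\{(F-g)^2,4\}-\rho_r^2\big)_+=o(1)$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $e_t(\Lambda)$ be the minimum of $\E\min\{(F-g)^2,\Lambda\}$ over real $t$-additive $g$. It is attained, because it is the smallest of finitely many least-squares values, one for each event on which the loss is truncated. Each $e_t$ is nondecreasing and takes values in $[0,1]$. By the pigeonhole principle, some power of two $\Lambda\in[4,\log^2n]$ satisfies
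\[
e_t(2\Lambda)\le e_t(\Lambda)+\kappa\quad\text{for all }t,\qquad\text{where }\kappa=O(r/\log\log n)=o(1).
\]

Let $g_t$ attain $e_t(2\Lambda)$, and let $E_t$ be the event $(F-g_t)^2>2\Lambda$. Put $u_t=0$ on $E_t$ and $u_t=F-g_t$ elsewhere. Then $\|u_t\|^2+2\Lambda\Pr[E_t]=e_t(2\Lambda)\le1$. If a real variable $V$ agrees with a $t$-additive variable outside an event of probability $p$, then
\begin{equation}\label{eq:robust}
\E\min\{(u_t-V)^2,\Lambda\}\ \ge\ e_t(\Lambda)-\Lambda(\Pr[E_t]+p)\ \ge\ \|u_t\|^2+\Lambda\Pr[E_t]-\kappa-\Lambda p .
\end{equation}
Taking $V=0$ gives $\Pr[E_t]\le\kappa/\Lambda$. Applying \eqref{eq:robust} to all real multiples of $V$ gives
\begin{equation}\label{eq:orth}
|\E[u_tV]|\le\|V\|\sqrt{\kappa+\Lambda p}.
\end{equation}

We now make the centering exact. Let $K=\sqrt\Lambda\le\log n$, and let $H(x)=\max_{|y|\le K}(2xy-y^2)$ be the Huber loss. Choose a $t$-additive $g'$ minimizing $\E H(u_t-g')$, and let $\rho_t$ be $u_t-g'$ clipped to $[-K,K]$. Since $H'(u_t-g')=2\rho_t$, the variable $\rho_t$ is orthogonal to every $t$-additive variable. This is the centering in item~1. It also gives
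\[
\E H(u_t-g')=\E[2u_t\rho_t-\rho_t^2]=\|u_t\|^2-\|u_t-\rho_t\|^2 .
\]
As $H(x)\ge\min\{x^2,\Lambda\}$, inequality \eqref{eq:robust} with $V=g'$ shows that
\begin{equation}\label{eq:close}
\|u_t-\rho_t\|\le\sqrt\kappa .
\end{equation}
In particular $\|\rho_t\|\le2$. For $t=0$, the tuple $(J,R,X_{<J},Y_{>J})$ is independent of $(X_J,Y_J)$. Both minimizations therefore split into identical problems, one for each value of the tuple, and we choose the same solution in each. This proves item~1.

For item~2, take $h=h_A$; the other case is symmetric. By separating real, imaginary, positive and negative parts, we may assume that $g$ is real and that $h_A,h_B\in[0,1]$. Suppose first that $g$ agrees with a $t$-additive variable $g_A+g_B$ outside an event of probability at most $\kappa/\Lambda$. For $\lambda\in(0,1)$, let $p_\lambda$ be the probability that exactly one of $h_A,h_B$ exceeds $\lambda$, so that $\int_0^1p_\lambda\,d\lambda=\E|h_A-h_B|$. The variable $\one[h_A>\lambda]\,g$ agrees with the $t$-additive variable
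\[
\one[h_A>\lambda]\,g_A+\one[h_B>\lambda]\,g_B
\]
outside an event of probability at most $\kappa/\Lambda+p_\lambda$. Apply \eqref{eq:orth}, integrate over $\lambda$, and use Jensen's inequality and \eqref{eq:close}. We obtain
\[
|\E[h_A\rho_tg]|\le\|g\|\Big(\sqrt\kappa+\sqrt{2\kappa+\Lambda\,\E|h_A-h_B|}\Big).
\]
This covers additive $g$. It also covers $g=F-u_{t'}$ for $t'\le t$, since this variable equals $g_{t'}$ outside $E_{t'}$. By \eqref{eq:close}, replacing $F-u_{t'}$ with $s_{t'}$ changes the left side by at most $2\sqrt\kappa$. This proves item~2.

Item~3 follows from \eqref{eq:close} and the inequality $\min\{(F-g_r)^2,4\}\le u_r^2+4\cdot\one[E_r]$.
\end{proof}

Write $\rho_{t,j}$ and $s_{t,j}$ for the values of $\rho_t$ and $s_t$ when $J=j$. They are $\cH_{t,j}$-measurable. We add a formal step $r+1$, in which Alice sends an empty message, and set $\rho_{r+1}=0$ and $s_{r+1}=F$. Define the vectors
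\[
z_{t,j}:=\Big(\frac{s_{t,j}}{\sqrt n},\frac{s_{t,j}^2}n\Big),\qquad Z_t:=\sum_{j=1}^nz_{t,j}.
\]
The first coordinate of $Z_t$ plays the role of position and the second the role of time. Note that $Z_{r+1}=(S,1)$ and that $\sum_j\|z_{t,j}\|^2=O(1)$.

Call a real Schwartz function $\Psi$ on $\mathbb R^2$ \emph{admissible} if $\cL\Psi:=\frac12\partial_1^2\Psi+\partial_2\Psi\le0$ on $\mathbb R\times[0,\infty)$. For such a function, $\Psi(B_v,v)$ is a supermartingale in $v$. The next claim gives the analogous inequalities for protocols.

\begin{claim}\label{clm:sweep}
For each fixed admissible $\Psi$ and each $a\in\{\pm1\}$,
\[
\E\Psi(Z_r)\le\Psi(0,0)+o(1)\qquad\text{and}\qquad
\E\big[\one[A=a]\,\Psi(S,1)\big]\le\E\big[\one[A=a]\,\Psi(Z_r)\big]+o(1).
\]
\end{claim}

\begin{proof}
For $|s|\le1+\log n$, Taylor's theorem gives, uniformly in $Q\in\mathbb R^2$,
\begin{equation}\label{eq:taylor}
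\Psi\Big(Q+\Big(\frac s{\sqrt n},\frac{s^2}n\Big)\Big)=\Psi(Q)+\frac s{\sqrt n}\,\partial_1\Psi(Q)+\frac{s^2}n\,\cL\Psi(Q)+o(1/n).
\end{equation}
The variables $s_{0,j}$ are independent, and they have mean zero because $f$ is balanced. Adding them one at a time gives $\E\Psi(Z_0)\le\Psi(0,0)+o(1)$.

Now let $t\le r+1$ be a step in which Alice speaks, and let $\Gamma\in[0,1]$ be a function of $(M_{\le t-1},Y)$. We will prove that
\begin{equation}\label{eq:step}
\E\big[\Gamma\,(\Psi(Z_t)-\Psi(Z_{t-1}))\big]\le o(1).
\end{equation}
For Bob's steps, the same inequality with $\Gamma=1$ follows by exchanging the players and reversing the coordinates. Summing over $t\le r$ with $\Gamma=1$ then gives the first assertion. Taking $t=r+1$ and $\Gamma=\Pr[A=a\mid M_{\le r},Y]$ gives the second.

\emph{Replacing one coordinate at a time.} Let $Q_j=\sum_{k<j}z_{t-1,k}+\sum_{k>j}z_{t,k}$. Then
\[
\Psi(Z_t)-\Psi(Z_{t-1})=\sum_{j=1}^n\big(\Psi(Q_j+z_{t,j})-\Psi(Q_j+z_{t-1,j})\big).
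\]
Put $d=s_t-s_{t-1}=\rho_{t-1}-\rho_t$. By \eqref{eq:taylor}, the left side of \eqref{eq:step} equals
\[
\sqrt n\,\E\big[\Gamma\,\partial_1\Psi(Q_J)\,d\big]+\E\big[\Gamma\,\cL\Psi(Q_J)\,(d^2+2d\,s_{t-1})\big]+o(1).
\]
The term containing $d^2$ is nonpositive. So it suffices to prove that, for $t'\in\{t-1,t\}$ with $t'\le r$, and for each fixed Schwartz function $\phi$,
\begin{equation}\label{eq:cancel}
\sqrt n\,\E[\Gamma\phi(Q_J)\rho_{t'}]=o(1)\qquad\text{and}\qquad\E[\Gamma\phi(Q_J)\rho_{t'}s_{t-1}]=o(1).
\end{equation}
By Fourier inversion we may take $\phi(z)=e^{i\langle\xi,z\rangle}$, provided that our bounds are $o(1)$ times a fixed polynomial in $|\xi|$.

\emph{Factoring the test function.} Abbreviate $\cG_j=\cG_{t',j}$ and $\cH_j=\cH_{t',j}$. For $0\le j\le n$ define
\[
L_j=\Gamma\prod_{k\le j}\phi(z_{t-1,k}),\qquad L'_j=\prod_{k>j}\phi(z_{t,k}),\qquad
\beta_j=\E[L_j\mid\cG_j],\qquad\alpha_j=\E[L'_j\mid\cG_j].
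\]
Here $L_{j-1}$ is a function of $(M_{\le t-1},X_{<j},Y)$, and $L'_j$ is a function of $(M_{\le t},X,Y_{>j})$. Since Alice sends $M_t$, Proposition~\ref{prop:rect} applies for both values of $t'$. It gives
\begin{equation}\label{eq:factor}
\E[\Gamma\phi(Q_j)\mid\cH_j]=\alpha_j\beta_{j-1}.
\end{equation}

We next show that $\beta_j$ and $\alpha_j$ change slowly with $j$. The variable $\omega_j=\phi(z_{t-1,j})$ is $\cH_j$-measurable and has modulus one. By Proposition~\ref{prop:rect}, $\beta_j=\E[\omega_j\beta_{j-1}\mid\cG_j]$. Hence
\[
\|\omega_j\beta_{j-1}-\beta_j\|^2=\|\beta_{j-1}\|^2-\|\beta_j\|^2 ,
\]
and these terms sum to at most $1$. Since $\sum_j\|\omega_j-1\|^2=O(|\xi|^2)$, we obtain
\begin{equation}\label{eq:beta}
\|\beta_J-\beta_{J-1}\|=O\big((1+|\xi|)\,n^{-1/2}\big).
\end{equation}
Similarly, $\tilde\alpha_j:=\E[\alpha_j\mid\cG_{j-1}]$ equals $\E[L'_j\mid\cG_{j-1}]$. Therefore $\|\tilde\alpha_j-\alpha_{j-1}\|\le\theta_j:=|\xi|\,\|z_{t,j}\|$, and
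\[
\|\alpha_j-\tilde\alpha_j\|^2=\|\alpha_j\|^2-\|\tilde\alpha_j\|^2\le\|\alpha_j\|^2-\|\alpha_{j-1}\|^2+2\theta_j .
\]
We have $\sum_j\theta_j^2=O(|\xi|^2)$, and so $\sum_j\theta_j=O(|\xi|\sqrt n)$. Summing over $j$ yields
\begin{equation}\label{eq:alpha}
\|\alpha_J-\alpha_{J-1}\|=O\big((1+|\xi|)\,n^{-1/4}\big).
\end{equation}

\emph{Cancellation.} The variables $\alpha_J,\beta_J$ are $\cA_{t'}$-measurable, and $\alpha_{J-1},\beta_{J-1}$ are $\cB_{t'}$-measurable. In particular $\E[\alpha_J\beta_J\rho_{t'}]=0$. By \eqref{eq:factor}, the first quantity in \eqref{eq:cancel} therefore equals $\E[\alpha_J\rho_{t'}g]$ with $g=\sqrt n(\beta_{J-1}-\beta_J)$. This $g$ is $t'$-additive, and $\|g\|=O(1+|\xi|)$ by \eqref{eq:beta}. The required bound follows from \eqref{eq:alpha} and Claim~\ref{clm:resid}(2), applied with $h_A=\alpha_J$ and $h_B=\alpha_{J-1}$.

The second quantity in \eqref{eq:cancel} equals $\E[\alpha_J\beta_{J-1}\rho_{t'}s_{t-1}]$. Replacing $\beta_{J-1}$ with $\beta_J$ changes it by $O((1+|\xi|)n^{-1/2}\log^2n)$. The required bound then follows from \eqref{eq:beta}, \eqref{eq:alpha} and Claim~\ref{clm:resid}(2), applied with $h_A=\alpha_J\beta_J$, $h_B=\alpha_{J-1}\beta_{J-1}$ and $g=s_{t-1}$.
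\end{proof}

We now turn these inequalities into a sequential test. Write $Z_r=(U_n,T_n)$.

\begin{claim}\label{clm:limit}
Consider any sequence of triples $(f,\mu,\pi)$ as in Lemma~\ref{lem:embed}, with $n\to\infty$. Along a subsequence, $T_n$ converges in law to a variable $T\in[0,1]$ with the following property. For every integer $m\ge1$, some sequential test $\tau$ with $\err_\gamma(\tau)\le\eps$ has the same law as $\lceil mT\rceil/m$.
\end{claim}

\begin{proof}
For $k<j$, Proposition~\ref{prop:rect} gives $\E[\rho_{r,k}\rho_{r,j}]=\E\big[\E[\rho_{r,k}\mid\cG_{r,j-1}]\,\rho_{r,j}\big]=0$. Hence $\|S-U_n\|=\|\rho_r\|\le2$. Also $\E T_n=\|s_r\|^2\le9$. So along a subsequence, $(U_n,T_n,S,A)$ converges in law to some $(U,T,G,A)$. Here $T\ge0$, the variable $G$ is standard normal, and $\Pr[AG\le-\gamma]\le\eps$. Let $G'$ and $G''$ be further independent standard normal variables.

Let $\phi\ge0$ be smooth and compactly supported on $\mathbb R$, and write $P_v\phi(u)=\E\phi(u+\sqrt v\,G')$. Given $0\le b<b'$, choose a smooth $\chi:\mathbb R\to[0,1]$ that is compactly supported in $(-1,b')$, equals $1$ on $[0,b]$, and is nonincreasing on $[0,\infty)$. The function $\Psi(u,v)=\chi(v)P_{b'-v}\phi(u)$ is admissible, because $\cL\Psi=\chi'(v)P_{b'-v}\phi(u)$. Apply Claim~\ref{clm:sweep}, let $n\to\infty$, and then let $b'\downarrow b$. Taking $b=1$ in the second inequality, we obtain
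\begin{align}
\E\big[\one[T\le b]\,P_{b-T}\phi(U)\big]&\le P_b\phi(0)\qquad(b\ge0),\label{eq:dom}\\
\E\big[\one[A=a]\,\phi(G)\big]&\le\E\big[\one[A=a,\,T\le1]\,P_{1-T}\phi(U)\big].\label{eq:end}
\end{align}
Inequality \eqref{eq:end} says that the law of $(A,G)$ is dominated by a measure of total mass $\Pr[T\le1]$. Thus $T\le1$ almost surely, and $(A,G)$ has the same law as $(A,U+\sqrt{1-T}\,G')$.

Put $T'=\lceil mT\rceil/m$ and $U'=U+\sqrt{T'-T}\,G''$. For $0\le k\le m$, let $\nu_k=\Pr[U'\in\cdot\,,\ T'=k/m]$. Inequality \eqref{eq:dom} at $b=k/m$ states that
\[
\nu_k\ \le\ \lambda_k:=\cN(k/m)-\sum_{l<k}\nu_l*\cN\big((k-l)/m\big).
\]
Define $\tau$ as follows. At time $k/m$, if the test has not yet stopped, it stops with probability $\frac{d\nu_k}{d\lambda_k}(B_{k/m})$. By induction and the Markov property, the law of $B_{k/m}$ on the event $\tau\ge k/m$ is $\lambda_k$, and its law on the event $\tau=k/m$ is $\nu_k$. The masses of the $\nu_k$ sum to one. Hence $\tau\le1$, and $(B_\tau,\tau)$ has the law of $(U',T')$. Finally, $AU'\le|U'|$ and $G'$ is symmetric, so
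\[
\err_\gamma(\tau)=\Pr\big[|U'|+\sqrt{1-T'}\,G'\le-\gamma\big]\le\Pr\big[A(U'+\sqrt{1-T'}\,G')\le-\gamma\big]=\Pr[AG\le-\gamma]\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Apply Fact~\ref{fact:weight} to $\bar T_n=\min\{T_n,1\}$. It gives a $c$-weight $w$, which is a function of $(X,Y,M_{\le r})$, and a number $b_n\in[0,1]$ with $\E[wT_n]\ge b_n+c\,\E(\bar T_n-b_n)_+$. We claim that
\begin{equation}\label{eq:clock}
\E[wT_n]\ge1-2\delta^*-o(1).
\end{equation}
If not, then \eqref{eq:clock} fails by a fixed margin along some sequence of triples. Pass to a subsequence as in Claim~\ref{clm:limit} on which $b_n\to b$. Then $\liminf\E[wT_n]\ge b+c\,\E(T-b)_+$. By Claim~\ref{clm:limit} and \eqref{eq:def}, the right side is at least $1-2\delta^*-c/m$ for every $m$. This is a contradiction.

Now multiply the identity $1=F^2=s_r^2+2\rho_rs_r+\rho_r^2$ by $w$ and take expectations. Averaging over $J$ gives $\E[ws_r^2]=\E[wT_n]$. In the cross term we may replace $w$ with $\E[w\mid\cC_r]$. By Lemma~\ref{lem:agree}, we may then replace it with $\E[w\mid\cA_r]$ at a cost of $o(1)$. Claim~\ref{clm:resid}(2), with $h_A=\E[w\mid\cA_r]/c$ and $h_B=\E[w\mid\cB_r]/c$, now shows that the cross term is $o(1)$. Hence $\E[w\rho_r^2]\le2\delta^*+o(1)$, and Claim~\ref{clm:resid}(3) completes the proof.
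\end{proof}

\section{Information Cost of Reweighting}\label{sec:info}

In this section we prove Lemma~\ref{lem:reweight}. Let $N_t=(J,X_{<J},Y_{>J},M_{\le t})$ for $t\ge1$, and let $N_0$ be empty.

We start from the usual embedded protocol, which we call $p$. The inputs play the role of $(X_J,Y_J)$. Alice samples $(J,X_{<J},Y_{>J},R)$ and includes it in her first message. She privately samples $X_{>J}$ given $Y_{>J}$, Bob privately samples $Y_{<J}$ given $X_{<J}$, and they run $\pi$. The transcript after $t$ rounds is $N_t$. Since $Y_{<j}$ is independent of $X_j$ given $RX_{<j}Y_{\ge j}$,
\[
I(N:X_J\mid Y_J)=\frac1n\sum_jI(M:X_j\mid RX_{<j}Y_{\ge j})\le\frac1n\sum_jI(M:X_j\mid RX_{<j}Y)=\frac{I(M:X\mid YR)}n .
\]
The other term is symmetric, so $\IC(p)\le\IC(\pi)/n$.

For $t\ge1$, let $w_t$ be the expectation of $w$ given $N_t$ and the input of the speaker of round $t$ in $p$. Define $w'_t$ in the same way, using the listener's input. Put $w_0=1$ and $w'_0=\E[w\mid X_J]$. All these variables lie in $[\zeta,c]$, and
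\[
\|w_t-w'_t\|\le2c/\sqrt n\qquad(0\le t\le r).
\]
For $t\ge1$ this is Lemma~\ref{lem:agree}. For $t=0$ it holds because the variables $\E[w\mid X_j]-1$ are the projections of $w$ onto mutually orthogonal subspaces.

Define the label $\lab(x)=\lfloor(r/\zeta)\ln x+\theta\rfloor$. For a uniform shift $\theta\in[0,1)$, two numbers $x,x'\ge\zeta$ get different labels with probability at most $r|x-x'|/\zeta^2$. We can therefore fix $\theta$ so that the event
\[
\mathsf{Bad}:=\{\lab(w_t)\ne\lab(w'_t)\text{ for some }0\le t\le r\}
\]
has probability $o(1)$ under $p$.

\paragraph{The protocol $\eta_0$.} In round $t$, the speaker acts as follows.
\begin{enumerate}
\item If no failure has been declared, compare $\lab(w'_{t-1})$ with $\lab(w_{t-1})$, and declare failure if they differ. The first label is computed from the speaker's own view. The second was received in round $t-1$, or equals $\lab(1)$ when $t=1$.
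\item If there is still no failure, draw the next message from the kernel of $p$ multiplied by $w_t/w'_{t-1}$, and append $\lab(w_t)$.
\item Otherwise, draw the next message from the kernel of $p$.
\end{enumerate}
The kernel in step~2 is a probability distribution, because $w'_{t-1}$ is the expectation of $w_t$ given $N_{t-1}$ and the speaker's input.

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
The labels and the declarations of failure are determined by $(X_J,Y_J,N)$. If step~2 is used in exactly the first $k$ rounds, then the law of this triple under $\eta_0$ has density
\[
D=\prod_{t=1}^k\frac{w_t}{w'_{t-1}}=w_k\prod_{t=0}^{k-1}\frac{w_t}{w'_t}
\]
with respect to $p$. Each ratio in the last product lies in $[e^{-\zeta/r},e^{\zeta/r}]$. Hence $D\le c':=e^\zeta c$ everywhere, and $D\ge e^{-\zeta}w_r$ outside $\mathsf{Bad}$. The target law has density $\bar w=\E[w\mid\cC_r]$. By Lemma~\ref{lem:agree}, the total variation distance is
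\[
\E_p(\bar w-D)_+\le\|\bar w-w_r\|+\zeta+c\,p(\mathsf{Bad})=\zeta+o(1).
\]

We turn to the information cost. The labels and declarations take a number of values bounded in terms of $r,c,\zeta$. Outside $\mathsf{Bad}$, they can be computed from $N$ and either one of the two inputs. Under $\eta_0$, the event $\mathsf{Bad}$ has probability at most $c'p(\mathsf{Bad})=o(1)$. By Fano's inequality, these symbols therefore contribute $o(1)$ to the information cost.

It remains to bound the information in $N$. Sample from $p$, and draw a bit $E$ that equals $1$ with probability $D/c'$. Then $\Pr[E=1]=1/c'$, and conditioning on $E=1$ gives the law under $\eta_0$. Thus
\begin{align*}
I_{\eta_0}(N:X_J\mid Y_J)&\le c'\,I(N:X_J\mid Y_JE)\le c'\big(I_p(N:X_J\mid Y_J)+H(E)\big)\\
&\le c'\,I_p(N:X_J\mid Y_J)+\log(ec').
\end{align*}
Adding the symmetric bound gives $\IC(\eta_0)\le c'\,\IC(\pi)/n+2\log(ec')+o(1)$.
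\end{proof}

\section{Matching Examples}\label{sec:examples}

The examples use the hardness of inner product. Information lower bounds for this function are known \cite{BGPW13}. We need the linear dependence on the advantage with leading constant one, so we include a short proof.

\begin{claim}\label{clm:ip}
Let $x,y$ be independent and uniform in $\mathbb F_2^\ell$, where $\ell>16$. If $x$ and $y$ are also independent given a finite-valued variable $\Pi$, then
\[
\E\Big|\E\big[(-1)^{\langle x,y\rangle}\mid\Pi\big]\Big|\le\frac{I(\Pi:xy)+4}{\ell-4\log\ell}+\frac1\ell .
\]
\end{claim}

\begin{proof}
Let $\phi$ and $\psi$ be the densities of $x$ and $y$ given $\Pi$, relative to the uniform distribution. Put $k=\lceil(\log\phi(x))_+\rceil$, $k'=\lceil(\log\psi(y))_+\rceil$ and $\ell'=\ell-4\log\ell$. We have $\E[\log\phi(x)+\log\psi(y)]=I(\Pi:xy)$. Since $u\log(1/u)\le1$ on $[0,1]$, it follows that $\E[k+k']\le I(\Pi:xy)+4$. By Markov's inequality, the event $k+k'>\ell'$ contributes at most the first term.

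Given $\Pi$, the complementary event is a disjoint union of at most $\ell$ rectangles $\{k=i\}\times\{k'\le\ell'-i\}$. Restricted to the sides of such a rectangle, $\phi$ and $\psi$ have squared $L^2$ norms at most $2^i$ and $2^{\ell'-i}$ under the uniform distribution. By Parseval's identity and Cauchy--Schwarz, the rectangle contributes at most $2^{-\ell/2}2^{\ell'/2}=\ell^{-2}$.
\end{proof}

For $b\in[0,1]$, define $f_{b,\ell}$ as follows. Alice holds a uniform sign $\sigma$, a bit $e$ with $\Pr[e=0]=b$, and a uniform $x\in\mathbb F_2^\ell$. Bob holds a uniform $y\in\mathbb F_2^\ell$. All four are independent, and
\[
f_{b,\ell}\big((\sigma,e,x),y\big):=\sigma\cdot(-1)^{e\langle x,y\rangle}.
\]
This function is balanced. Let $\eta$ compute it with error at most $\delta$, and put $\Pi=(R,M,\sigma,e,A)$. The inputs are independent, so $x$ and $y$ are independent given $\Pi$, and $I(\Pi:xy)\le\IC(\eta)+3$. Also $1-2\delta\le\E[Af_{b,\ell}]\le b+\E|\E[(-1)^{\langle x,y\rangle}\mid\Pi]|$. By Claim~\ref{clm:ip},
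\begin{equation}\label{eq:single}
\IC(\eta)\ge(1-b-2\delta)\,\ell-O(\log\ell).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $b$ and a test $\tau$ with $\err_\gamma(\tau)\le\eps$ and
\begin{equation}\label{eq:slack}
1-b-2\delta>c\,\E(\tau-b)_+ .
\end{equation}
We make two small changes that preserve \eqref{eq:slack}. First, we replace $\tau$ with $1$ with a small probability, so that $\err_\gamma(\tau)<\eps$. Second, we round $\tau$ up to a multiple of $1/m$ for a large $m$. Rounding does not increase the error, since at any stopping time the current sign is the best guess given the past. Let $r=2m+1$ and $f=f_{b,\ell}$.

In the protocol $\pi$, Alice first sends all the bits $e_j$. The players list the coordinates with $e_j=0$ first, and cut the list into $m$ blocks at the positions $\lfloor kn/m\rfloor$. In this order, the values $F_j$ are still independent uniform signs. Before each block, Bob says whether to continue. If he does, Alice sends every $\sigma_j$ in the block, together with $x_j$ whenever $e_j=1$. Bob then knows the sum of the block.

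To make his decisions, Bob adds private noise, uniform on $[-1,1]$, to each block sum and divides by $\sqrt n$. He treats the results as the increments of $B$ on the grid and fills in the path with private Brownian bridges. He stops when $\tau$ does, and answers $\sgn(B_\tau)$.

By the local limit theorem for the binomial distribution, the path built in this way from all $m$ blocks converges to Brownian motion in total variation. Its endpoint is within $m/\sqrt n$ of $S$. So the $\gamma$-error of $\pi$ tends to $\err_\gamma(\tau)<\eps$. The expected number of vectors $x_j$ sent is $n\,\E(\tau-b)_++o(n)$, and the other messages use at most $2n+m$ bits. Hence, for large $n$,
\[
\IC(\pi)/n\le\ell\,\E(\tau-b)_++3 .
\]
By \eqref{eq:single} and \eqref{eq:slack}, the difference $\IC(\eta)-c\,\IC(\pi)/n$ exceeds $C$ once $\ell$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}(iii)]
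Define $q>0$ by $\Phi(-q)=\eps$, so that $q^2\le2\ln(1/\eps)$. Let $d=1/(1+4c^2q^2)$ and $f=f_{1-d,\ell}$. The stated value of $\delta$ is at most $d/4$.

Alice sends all pairs $(\sigma_j,e_j)$ and computes $S_0=n^{-1/2}\sum_{j:e_j=0}\sigma_j$. If $|S_0|<q\sqrt d$, she also sends every $x_j$ with $e_j=1$, and Bob answers $\sgn(S)$. Otherwise Bob answers $\sgn(S_0)$.

The pair $(S_0,S-S_0)$ converges in law to $\cN(1-d)\otimes\cN(d)$. So the limiting error is at most $\eps\Pr[|B_{1-d}|\ge q\sqrt d]<\eps$. The probability of the long message tends to $\Pr[|G|<1/(2c)]<0.4/c$. Hence $\IC(\pi)/n\le0.4\,d\ell/c+3$ for large $n$. On the other hand, \eqref{eq:single} gives $\IC(\eta)\ge d\ell/2-O(\log\ell)$. Taking $\ell$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $k=\lceil\frac12\log(1/\Delta)\rceil$. Alice holds $\theta\in\{0,\dots,2^k\}$, bits $\sigma^1,\dots,\sigma^k$ and vectors $x^1,\dots,x^k\in\mathbb F_2^\ell$. Bob holds $y^1,\dots,y^k\in\mathbb F_2^\ell$. All are independent and uniform. Let $D$ be the integer with binary digits $\sigma^i\oplus\langle x^i,y^i\rangle$, and let $f=+1$ exactly when $D<\theta$. Then $\bar f:=\E[f\mid\theta]=2^{1-k}\theta-1$, so $f$ is balanced.

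In $\pi$, Alice sends the sum of her $n$ values of $\theta$, and Bob answers at random. This has the stated cost, and $\Var_{\rm obs}(\pi)\le n\|f-\bar f\|^2$.

Let $\eta$ satisfy \eqref{eq:var}. We may assume that $\IC(\eta)\le k$. Let $\hat f$ be Bob's posterior mean of $f$, and let him draw a sign $A'$ with mean $\hat f$. Given $\theta$ and $\sigma$, the variable $f-\bar f$ is a linear combination of the $2^k-1$ nontrivial characters of the $k$ inner products, with coefficients in $[-1,1]$. Each character is itself an inner-product function on at least $\ell$ bits. Apply Claim~\ref{clm:ip} to each of them with $\Pi=(R,M,\theta,\sigma,A')$, which carries $O(k)$ bits of information about the vectors. If $\ell$ is large enough in terms of $\Delta$, we get
\[
|\E[\hat f\,(f-\bar f)]|=|\E[A'(f-\bar f)]|\le\Delta/2 .
\]
Therefore $\Var_{\rm Bob}(\eta)=\|f-\hat f\|^2\ge\|f-\bar f\|^2+\|\bar f-\hat f\|^2-\Delta$, and \eqref{eq:var} gives $\|\bar f-\hat f\|^2\le2\Delta$.

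Let $\hat\theta$ be the integer nearest to $2^{k-1}(\hat f+1)$. The integer $\theta-\hat\theta$ has second moment $O(1)$. An integer-valued variable with bounded second moment has bounded entropy \cite[Lemma~2.3]{Saw26a}. Since Bob can compute $\hat\theta$, we conclude that $\IC(\eta)\ge I(M:\theta\mid YR)\ge k-O(1)$.
\end{proof}

\section{Evaluation of the Trade-off}

For a sequential test $\tau$, put $V=1-\tau$ and $W=(|B_\tau|+\gamma)/\sqrt V$, with $W=\infty$ when $V=0$. The strong Markov property and optional stopping give
\[
\err_\gamma(\tau)=\E\Phi(-W),\qquad\E B_\tau^2=1-\E V,\qquad\|B_1-B_\tau\|^2=\E V .
\]
Define $q$ by $\Phi(-q)=\eps$, and suppose that $q>\gamma$. Let $\tau_q$ be the first time $t$ at which $|B_t|+\gamma\ge q\sqrt{1-t}$. This is the stochastic curtailment rule of \cite{LSH82}. It has error at most $\eps$, and it satisfies $V=(|B_{\tau_q}|+\gamma)^2/q^2$.

\begin{proof}[Proof of Theorem~\ref{thm:values}(i)]
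Since $c=1$, we have $2\delta^*=\sup\E V$. For $\tau_q$ we have $q^2\,\E V\ge1-\E V$. As $q<2.33$, it follows that $\delta^*\ge1/(2+2q^2)>0.077$.

For the upper bound, we use the inequality $4-x^2\le27.5\,\Phi(-x)$ for $x\ge0$. To verify it, note that $\Phi(-x)$ is convex on $[0,\infty)$, so it lies above its tangent at $x=1.5$. There its value is $0.06680\ldots$ and its slope is $-0.12951\ldots$. With $x=1.5+y$, this gives
\[
27.5\,\Phi(-x)-(4-x^2)\ge y^2-0.57|y|+0.087>0 .
\]
Taking $x=W$ and using $V\le1$, we get $5V\le V+(|B_\tau|+\gamma)^2+27.5\,\Phi(-W)$. Hence $5\,\E V\le(1+\gamma)^2+27.5\,\eps=1.2951$, and so $\delta^*<0.13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}(ii)]
For an integrable variable $Z$, let $m_c(Z)$ be the minimum of $\E[wZ]$ over $c$-weights $w$. This functional is monotone, positively homogeneous and $c$-Lipschitz in $L^1$. By Fact~\ref{fact:weight}, $2\delta^*$ is the supremum of $m_c(V)$ over tests with error at most $\eps$. Let
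\[
\vartheta:=m_c\big((|B_1|+\gamma)^2\big)=\E\big[(|G|+\gamma)^2\ \big|\ |G|\le x_c\big].
\]
If $\E V\to0$, then $B_\tau\to B_1$ in $L^2$, and so $m_c((|B_\tau|+\gamma)^2)\to\vartheta$. For $\tau_q$ we have $\E V=O(q^{-2})$. Therefore $2\delta^*\ge(\vartheta+o(1))/q^2$.

Conversely, define $q_1$ by $\Phi(-q_1)=\eps\ln^2(1/\eps)$. Every test with error at most $\eps$ has $\Pr[W<q_1]\le\ln^{-2}(1/\eps)$, by Markov's inequality. Moreover,
\[
V\le\frac{(|B_\tau|+\gamma)^2}{q_1^2}+\one[W<q_1].
\]
Both $q^2$ and $q_1^2$ equal $(2+o(1))\ln(1/\eps)$. Hence $\E V\to0$ and $m_c(V)\le(\vartheta+o(1))/q_1^2$, uniformly over these tests. The two bounds match.
\end{proof}

\section{Discussion}

\paragraph{Comparison with \cite{SY26,Saw26a,Wan26}.} We use the same embedding of a single coordinate, which goes back to \cite{BBCR13,BR11}. The idea of appending a real-valued correction to Alice's last message is from \cite{SY26}. Our argument differs in two places.
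\begin{enumerate}
\item The earlier proofs summarize $\pi$ by its observer's variance. If $f(x,y)=y$ and Bob outputs $\sgn(S)$ without any communication, this variance is about $0.36n$. A bound on it, combined with \eqref{eq:var}, therefore cannot certify a success probability above $0.82$, however small $\eps$ is. We instead follow the joint law of position and time through the rounds.
\item The earlier proofs run the embedded protocol as it is. To use a factor $c>1$, we reweight it toward the executions in which $\pi$ learns the most.
\end{enumerate}

\paragraph{Sources of the techniques.} Claim~\ref{clm:resid} uses the pigeonhole argument familiar from regularity lemmas. Claim~\ref{clm:sweep} is a Lindeberg replacement argument. The construction in Claim~\ref{clm:limit} is an elementary discrete case of Rost's description of stopping distributions \cite{Ros71}. Simulating one coordinate of a conditioned protocol is the method behind the direct product theorems of \cite{JPY12,BRWY13}. Lemma~\ref{lem:reweight} is a version of it that controls the internal information cost with the factor we need. The bound on mutual information under conditioning is standard; see \cite[Lemma~2.2]{Saw26b}.

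\paragraph{Open questions.} We do not know the exact optimal error for a single value of $r$. A natural guess is \eqref{eq:def} restricted to tests that observe $B$ up to time $b$ and then make $r$ adaptively sized advances. We also do not know whether $n_0$ in Theorem~\ref{thm:main}(a) can be made independent of $r$.

\end{document}
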